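\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\down}[1]{\langle #1\rangle}
\allowdisplaybreaks[1]

\begin{document}

\title{Production-inventory games and non-negative PMAS: the exact class and tight bounds on the planning horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola et al. (2008) state that every non-negative cost game with a population monotonic allocation scheme (PMAS) is a production-inventory game. We show that this fails for three players, and that production-inventory games are exactly the games with a \emph{non-negative} PMAS. We then determine, up to an absolute constant factor, how many periods are needed to generate them. Every non-negative PMAS of an $n$-player game is induced by the Owen point in a situation with at most $n2^{n-1}$ periods. Conversely, there are monotone production-inventory games that require $\Omega(n2^{n})$ periods, whichever scheme is induced. For games in which at most $r$ players have a positive stand-alone cost, $1\le r\le n$, the worst case is $\Theta(r2^{n})$. We also prove that, with an infinite universe of players, efficiency, nonemptiness and population monotonicity characterize the Owen point without anonymity.

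\textbf{Key words:} production-inventory games -- population monotonic allocation schemes -- planning horizon -- Owen point

\textbf{AMS Subject classification:} 91A12, 90B05, 05D05
\end{abstract}

\section{Introduction}

This paper asks which cooperative games arise from production-inventory problems, and how large those problems have to be. Several firms must meet known demands over $T$ periods. A unit may be produced on time, produced early and stored, or produced late and backlogged, and all costs are linear. Firms that cooperate have access to the lowest unit costs found among them. Assigning to each coalition the cost of its best plan gives a production-inventory game (henceforth: PI-game).

Many operations research models generate a class of games that also has an abstract description. Market games are the totally balanced games (Shapley and Shubik 1969), and flow games are the non-negative totally balanced games (Kalai and Zemel 1982). For PI-games the relevant notion is the population monotonic allocation scheme (henceforth: PMAS) of Sprumont (1990). Related lot-sizing games with setup costs are studied in Van den Heuvel et al. (2007) and Guardiola et al. (2021).

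PI-games are due to Guardiola et al. (2009). They show that the dual construction of Owen (1975) gives a single core-allocation, the Owen point, which extends to a PMAS. The core is analyzed further in Guardiola et al. (2020). The work closest to ours is Guardiola et al. (2008). Its main result, Theorem 3.2, states that every non-negative cost game with a PMAS (a PMAS-game) is a PI-game. The proof decomposes the game into simple veto games and spends one period on each maximal coalition of cost one in each summand. The length of the horizon is not discussed there. When the decomposition exists, the theorems of Carath\'{e}odory and Sperner bound it by $O(4^{n}/\sqrt{n})$ for $n$ players. In the other direction, comparing the $3nT$ cost parameters with the $2^{n}-1$ coalitions only points to a horizon of order $2^{n}/n$. We know of no later work on this question.

We correct that theorem and give it a quantitative form of optimal order. A three-player PMAS-game need not be a PI-game: the right condition is that the scheme itself be non-negative. Under this condition one can prescribe both the game and the scheme, and $r2^{n-1}$ periods suffice when at most $r\geq 1$ players have a positive stand-alone cost. Our main result is that this order cannot be improved for any $1\le r\le n$, even when only the game is prescribed. Thus $\Theta(n2^{n})$ periods are necessary and sufficient to generate all $n$-player PI-games, which exceeds the parameter count by a factor of order $n^{2}$. Finally, we remove anonymity from the third characterization of the Owen point in Guardiola et al. (2008).

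Section \ref{preli} fixes the notation. Section \ref{class} identifies the class of PI-games and gives the upper bound, and Section \ref{horizon} proves the lower bound. Section \ref{axiom} deals with the Owen point, and Section \ref{final} closes with some remarks.

\section{\label{preli}Preliminaries}

A cost game $(N,c)$ consists of a set $N$ of $n$ players and a real function $c$ on the subsets of $N$ with $c(\varnothing)=0$. It is \emph{monotone} if $c(S)\le c(S')$ whenever $S\subseteq S'$. It is \emph{concave} if $c(S\cup S')+c(S\cap S')\le c(S)+c(S')$ for all $S,S'$. We call player $i$ \emph{active} if $c(\{i\})\neq 0$. For $x\in\mathbb{R}^{N}$ we write $x_{S}=\sum_{i\in S}x_{i}$. The core is the set of all $x$ with $x_{N}=c(N)$ and $x_{S}\le c(S)$ for every $S$.

A PMAS is a collection $x=(x_{i}^{S})_{i\in S\subseteq N}$ such that
\[
\sum_{i\in S}x_{i}^{S}=c(S)\quad\text{for all }S,\qquad x_{i}^{S}\ge x_{i}^{S'}\quad\text{whenever }i\in S\subseteq S'.
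\]
It is \emph{non-negative} if all its entries are, or equivalently if $x^{N}\ge 0$.

A PI-situation $(N,D,\Re)$ with $T\ge1$ periods specifies, for each player $i$ and period $t$, an integer demand $d_{t}^{i}\ge0$ and unit costs $p_{t}^{i},h_{t}^{i},b_{t}^{i}\ge 0$ of production, holding and backlogging. For a nonempty coalition $S$, let $d_{t}^{S}=\sum_{i\in S}d_{t}^{i}$, and let $p_{t}^{S},h_{t}^{S},b_{t}^{S}$ be the minima of the respective costs over $S$. In the PI-game generated by the situation, $c(S)$ is the optimal value of
\begin{eqnarray*}
&\min &\sum_{t=1}^{T}(p_{t}^{S}q_{t}+h_{t}^{S}I_{t}+b_{t}^{S}E_{t})\\
&\mbox{s.t.}&I_{t}-E_{t}=I_{t-1}-E_{t-1}+q_{t}-d_{t}^{S},\quad t=1,\ldots,T,\\
&&I_{0}=I_{T}=E_{0}=E_{T}=0,\qquad q_{t},I_{t},E_{t}\in\mathbb{Z}_{+}.
\end{eqnarray*}
A unit produced in period $s$ for period $t$ costs
\[
\pi_{st}(S)=\begin{cases}p_{s}^{S}+\sum_{e=s}^{t-1}h_{e}^{S}&\text{if }s\le t,\\[3pt] p_{s}^{S}+\sum_{e=t}^{s-1}b_{e}^{S}&\text{if }s\ge t.\end{cases}
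\]
There are no capacities, so each unit comes from its cheapest source (see Guardiola et al. 2009):
\[
c(S)=\sum_{t=1}^{T}d_{t}^{S}y_{t}(S),\qquad\text{where } y_{t}(S)=\min_{1\le s\le T}\pi_{st}(S).
\]
Each $y_{t}$ is non-negative and does not increase when the coalition grows. Therefore
\[
o_{i}^{S}=\sum_{t=1}^{T}d_{t}^{i}y_{t}(S),\qquad i\in S\subseteq N,
\]
is a non-negative PMAS, which we call the \emph{Owen scheme}. The vector $o^{N}$ is the Owen point. The \emph{horizon} $\tau(c)$ of a PI-game $(N,c)$ is the least number of periods of a PI-situation that generates it.

We use three classical combinatorial facts.
\begin{itemize}
\item (Sperner 1928) A family of subsets of $N$, none of which contains another, has at most $\binom{n}{\lfloor n/2\rfloor}$ members.
\item (Bollob\'{a}s 1965) Suppose that the sets $A_{1},\ldots,A_{q}$ have size $a$, the sets $A'_{1},\ldots,A'_{q}$ have size $a'$, and $A_{j}\cap A'_{l}=\varnothing$ exactly when $j=l$. Then $q\le\binom{a+a'}{a}$.
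\item For $0<\varepsilon\le 1/2$, a set with at most $a$ elements has at most $2^{a\,\Ent(\varepsilon)}$ subsets of size at most $\varepsilon a$. Here $\Ent(\varepsilon)=-\varepsilon\log_{2}\varepsilon-(1-\varepsilon)\log_{2}(1-\varepsilon)$.
\end{itemize}

\section{\label{class}PI-games and non-negative PMAS}

We first show that non-negativity of the game is not enough.

\begin{example}
\label{counter}\rm
Let $N=\{1,2,3\}$ and consider the non-negative game
\[
\begin{array}{|c||c|c|c|c|c|c|c|}
\hline
S&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}&N\\ \hline
c(S)&0&1&1&0&0&2&1\\ \hline
\end{array}
\]
It has a PMAS: players 2 and 3 always pay $1$, while player 1 pays $0$ alone and $-1$ in every larger coalition. However, a non-negative core-allocation would satisfy $x_{1}+x_{2}\le0$ and $x_{1}+x_{3}\le0$. Hence it would be zero, contradicting $c(N)=1$. The Owen point is always a non-negative core-allocation, so this PMAS-game is not a PI-game.
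\end{example}

The gap in the proof of Theorem 3.2 of Guardiola et al. (2008) lies in the normalization. Sprumont's decomposition into simple veto games holds only up to an additive game, and that game may have negative entries.

The next construction keeps two ideas from that proof: a holding cost that is high exactly for the subsets of a given coalition, and blocks of periods separated by high costs. Sorting the coalitions by cost share allows a single block to produce all the shares of a player.

\begin{proposition}
\label{build}
Let $x$ be a non-negative PMAS of a game with at least one active player. For each active $i$, let $\mathcal{A}_{i}$ be a family of coalitions containing $i$ such that every $S\ni i$ lies in some $A\in\mathcal{A}_{i}$ with $x_{i}^{A}=x_{i}^{S}$. Then $x$ is the Owen scheme of a PI-situation with $\sum_{i\text{ active}}|\mathcal{A}_{i}|$ periods.
\end{proposition}

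\begin{proof}
Let $\omega$ be the largest entry of $x$. An inactive player $i$ has $0\le x_{i}^{S}\le c(\{i\})=0$, and we give that player no demand. Each active player $i$ receives a block of $|\mathcal{A}_{i}|$ consecutive periods and demands a single unit, in the last period of that block. All backlogging costs are $\omega$, and so are all holding costs in the last period of each block.

To describe the block of $i$, list $\mathcal{A}_{i}$ as $A_{1},\ldots,A_{q}$ with $x_{i}^{A_{1}}\le\cdots\le x_{i}^{A_{q}}$. In the $s$-th period of the block every player produces at unit cost $x_{i}^{A_{s}}$. For $s\ge2$, holding a unit from the $(s-1)$-th period to the $s$-th costs $\omega$ for the members of $A_{s}$ and $0$ for the other players. A coalition $S$ thus pays $\omega$ for this step if $S\subseteq A_{s}$, and nothing otherwise.

Take $S\ni i$ and let $s^{*}$ be the last index with $S\subseteq A_{s^{*}}$. Population monotonicity gives $x_{i}^{A_{s^{*}}}\le x_{i}^{S}$. The hypothesis on $\mathcal{A}_{i}$ and the ordering give the reverse inequality. Now consider the unit demanded by $i$. Producing it outside the block, or in the block before period $s^{*}$, costs $S$ at least $\omega\ge x_{i}^{S}$. Producing it in period $s\ge s^{*}$ of the block costs exactly $x_{i}^{A_{s}}$. Hence $o_{i}^{S}=x_{i}^{A_{s^{*}}}=x_{i}^{S}$.
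\end{proof}

\begin{theorem}
\label{upper}
A cost game is a PI-game if and only if it has a non-negative PMAS. Moreover, if the game has $n$ players, at most $r\ge1$ of them active, then each of its non-negative PMAS is the Owen scheme of a PI-situation with at most $r2^{n-1}$ periods.
\end{theorem}

\begin{proof}
The Owen scheme of a PI-situation is a non-negative PMAS. Conversely, apply Proposition \ref{build} with $\mathcal{A}_{i}$ the family of all coalitions containing $i$. If no player is active, the scheme is zero and one period without demand suffices.
\end{proof}

The statement of Guardiola et al. (2008) therefore survives for monotone games. Their Corollary 3.3, on concave games, is also true, but it needs another proof. We obtain it from the standard argument that concave games have large cores (Sharkey 1982; see also Moulin 1990).

\begin{corollary}
\label{concave}
Monotone games with a PMAS and non-negative concave games are PI-games. If $(N,c)$ is monotone and concave, then $\tau(c)\le 2^{n}-1$.
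\end{corollary}

\begin{proof}
Every PMAS satisfies $x_{i}^{N}\ge c(N)-c(N\setminus\{i\})$, so it is non-negative when $c$ is monotone.

Let $c$ be concave. Fix an order of the players, and charge each member of a coalition the marginal cost of joining the members who come earlier. By concavity this is a PMAS. The core is the convex hull of the marginal vectors (Shapley 1971), so every core-allocation extends to a PMAS (Sprumont 1990). If $c\ge0$, choose a coordinatewise maximal $x\ge0$ with $x_{S}\le c(S)$ for all $S$. Each player belongs to a coalition for which equality holds, and by concavity such coalitions are closed under unions. Thus $x$ lies in the core and extends to a non-negative PMAS.

If $c$ is monotone and concave, use the order $1,\ldots,n$. The resulting share $x_{i}^{S}$ is non-negative and depends only on $S\cap\{1,\ldots,i\}$. In Proposition \ref{build} we may then take for $\mathcal{A}_{i}$ the $2^{i-1}$ supersets of $\{i,\ldots,n\}$. (Without active players, $\tau(c)=1$.)
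\end{proof}

\section{\label{horizon}The planning horizon of PI-games}

This section shows that the bound of Theorem \ref{upper} has the right order. A short situation could save periods in three ways: by combining holding with backlogging, by inducing a more convenient PMAS, and by using the same periods for many players. We build a game for which these savings amount to a constant factor at most.

We begin with a property of all PI-situations. Given one with $T$ periods, define sets of players $W_{0},\ldots,W_{2T-2}$ by $W_{0}=N$ and
\[
W_{e}=\{j:h_{e}^{j}>h_{e}^{N}\},\qquad W_{T-1+e}=\{j:b_{e}^{j}>b_{e}^{N}\},\qquad 1\le e\le T-1.
\]
For nonempty $S$ we have $h_{e}^{S}=h_{e}^{N}$ if and only if $S\nsubseteq W_{e}$, and likewise for backlogging. An \emph{interval} is a possibly empty set $I$ of consecutive indices in $\{0,\ldots,2T-2\}$. Let $\mathcal{M}(I)$ be the family of inclusion-maximal members of $\{W_{e}:e\in I\}$, without repetitions. For any family $\mathcal{A}$ of sets, $\down{\mathcal{A}}$ denotes the family of all subsets of its members.

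\begin{proposition}
\label{intervals}
For each period $t$ and each $\theta\in\mathbb{R}$ there are intervals $I^{-},I^{+}$ and a set $J$ of at most two players such that, for every nonempty $S\supseteq J$:
\begin{itemize}
\item[(a)] if $y_{t}(S)>\theta$, then $S\in\down{\mathcal{M}(I^{-})}\cap\down{\mathcal{M}(I^{+})}$;
\item[(b)] if $y_{t}(S\cup\{j\})=y_{t}(S)\le\theta$ for all $j\in N$, then $S\notin\down{\mathcal{M}(I^{-})}\cap\down{\mathcal{M}(I^{+})}$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $s^{-}$ be the largest $s\le t$ with $\pi_{st}(N)\le\theta$. Put $I^{-}=\{s^{-},\ldots,t-1\}$, and include in $J$ a player with least production cost in period $s^{-}$. If $s^{-}$ does not exist, put $I^{-}=\{0\}$. Similarly, let $s^{+}$ be the smallest $s\ge t$ with $\pi_{st}(N)\le\theta$. Put $I^{+}=\{T-1+e:t\le e<s^{+}\}$, and include in $J$ a player with least production cost in period $s^{+}$. If $s^{+}$ does not exist, put $I^{+}=\{0\}$.

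(a) Suppose that $S\notin\down{\mathcal{M}(I^{-})}$. Since $W_{0}=N$, the period $s^{-}$ exists. Every term of $\pi_{s^{-}t}(S)$ equals the corresponding term for $N$, so $y_{t}(S)\le\theta$. The same argument applies to $I^{+}$.

(b) Choose $s$ with $y_{t}(S)=\pi_{st}(S)$. Every term of $\pi_{st}(S)$ equals the corresponding term for $N$; otherwise, adding a player who minimizes that term would reduce $y_{t}$. In particular $\pi_{st}(N)\le\theta$. If $s\le t$, then $s^{-}$ exists, $s\le s^{-}$, and $S\nsubseteq W_{e}$ for $s\le e<t$. Hence $S\notin\down{\mathcal{M}(I^{-})}$. If $s\ge t$, we get $S\notin\down{\mathcal{M}(I^{+})}$ in the same way.
\end{proof}

We now prepare the construction. Fix an integer $w\ge4$, and then a number $\delta\in(0,1)$, such that
\begin{equation}
2\,\Ent(2^{1-w})+w^{2}\,\Ent(\delta/w^{2})\le\frac{1}{64}.\label{constants}
\end{equation}
These constants, and all those hidden in asymptotic notation, are absolute. Until the last step of the proof of Theorem \ref{main}, we assume that $n=4\nu$ with $\nu$ a sufficiently large integer. Put
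\[
\mu=\binom{2\nu}{\nu},\qquad m=\mu^{2},\qquad K=\left\lfloor\frac{\sqrt{\nu}}{8w}\right\rfloor.
\]
By Stirling's formula,
\begin{equation}
m=\Theta(2^{n}/n),\qquad K=\Theta(\sqrt{n}),\qquad\binom{n}{n/2}=\Theta(Km).\label{sizes}
\end{equation}

Split $N$ into two sets $X$ and $Y$ of $2\nu$ players. For each $S\subseteq N$ there are unique integers $u,v$ and $0\le a,a'<w$ with
\[
|S\cap X|=\nu+wu+a,\qquad|S\cap Y|=\nu+wv+a'.
\]
We call $z(S)=(u,v)$ the \emph{position} of $S$ and $(a,a')$ its \emph{offset}. The \emph{cell} $C_{z}$ consists of the coalitions with position $z$, and $Q_{z}\subseteq C_{z}$ of those with offset $(0,0)$. Clearly $|C_{z}|\le w^{2}m$. We work in the grid
\[
G=\{(u,v)\in\mathbb{Z}^{2}:|u|\le4K,\ 1\le v\le K\}.
\]

For an integer $l$ with $|l|\le\sqrt{\nu}/2$ we have
\[
\frac{1}{\mu}\binom{2\nu}{\nu+l}=\prod_{j=1}^{|l|}\Big(1-\frac{2j-1}{\nu+j}\Big)\ge1-\frac{l^{2}}{\nu}\ge\frac34 .
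\]
Hence $|Q_{z}|\ge9m/16$ for $z\in G$. The proportion of members of $Q_{z}$ that contain three given players tends to $1/8$, uniformly in $z\in G$. Therefore
\begin{equation}
|\{S\in Q_{z}:J\subseteq S\}|\ge m/16\qquad\text{for all }z\in G\text{ and }|J|\le3.\label{many}
\end{equation}

The next proposition provides families that have no short description of the kind given by Proposition \ref{intervals}. Its proof counts shadows. Much finer counts of this type, for consecutive layers of the Boolean lattice, are studied in Duffus et al. (2011) and Ilinca and Kahn (2013).

\begin{proposition}
\label{marking}
For every $z\in G$ there is $F_{z}\subseteq Q_{z}$ with the following property. Let $|J|\le3$, and let $\mathcal{A}^{-},\mathcal{A}^{+}$ be families of subsets of $N$ such that
\begin{equation}
S\in F_{z}\iff S\in\down{\mathcal{A}^{-}}\cap\down{\mathcal{A}^{+}}\qquad\text{for all }S\in Q_{z}\text{ with }J\subseteq S.\label{describe}
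\end{equation}
Then $|\mathcal{A}^{-}\cap C_{z}|+|\mathcal{A}^{+}\cap C_{z}|>\delta m$.
\end{proposition}

\begin{proof}
Let the members of $Q_{z}$ have $\alpha$ players in $X$ and $\beta$ players in $Y$. The \emph{shadow} of a family of $(\alpha+w)$-subsets of $X$ is the family of all $\alpha$-subsets of its members. Take a minimal family $U_{1},\ldots,U_{q}$ with a given shadow. Each $U_{j}$ has an $\alpha$-subset $A_{j}$ contained in no other $U_{l}$. Bollob\'{a}s's theorem, applied to the sets $A_{j}$ and $X\setminus U_{j}$, gives
\[
q\le\binom{2\nu-w}{\alpha}\le(1+o(1))2^{-w}\mu\le2^{1-w}\mu.
\]
Since $X$ has at most $\mu$ subsets of size $\alpha+w$, there are at most $2^{\mu\,\Ent(2^{1-w})}$ shadows.

Next we count the possible traces $\down{\mathcal{A}}\cap Q_{z}$ of families $\mathcal{A}$ with $|\mathcal{A}\cap C_{z}|\le\delta m$. A set $A\in\mathcal{A}$ that contains a member of $Q_{z}$ is of at least one of three kinds:
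\[
A\in C_{z},\qquad|A\cap X|\ge\alpha+w,\qquad|A\cap Y|\ge\beta+w.
\]
The sets of the first kind can be chosen in at most $2^{w^{2}m\,\Ent(\delta/w^{2})}$ ways. For the second kind, fix a $\beta$-subset $Y'$ of $Y$. The $\alpha$-subsets $X'$ of $X$ such that $X'\cup Y'$ lies in a set of the second kind form a shadow. There are at most $\mu$ choices of $Y'$, so the sets of the second kind have at most $2^{m\,\Ent(2^{1-w})}$ possible traces on $Q_{z}$. The third kind is symmetric. By (\ref{constants}), there are at most $2^{m/64}$ traces in total.

Choose $F_{z}$ uniformly at random among the subsets of $Q_{z}$. For a given $J$ and two given traces, (\ref{describe}) holds with probability at most $2^{-m/16}$, by (\ref{many}). The required property thus fails with probability at most $n^{3}\,2^{m/32}\,2^{-m/16}<1$.
\end{proof}

The following functions will keep different players from sharing periods.

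\begin{proposition}
\label{walks}
There are functions $g_{i}:\mathbb{Z}\to\mathbb{Z}$, $i\in N$, with $g_{i}(0)=0$ and $g_{i}(v+1)-g_{i}(v)\in\{1,2\}$ for all $v$, such that for $i\neq j$ the function $g_{i}-g_{j}$ takes no value more than $K^{2/3}$ times on $\{1,\ldots,K\}$.
\end{proposition}

\begin{proof}
Choose all increments independently and uniformly. Then $g_{i}-g_{j}$ is a random walk with steps $-1,0,1$ of probabilities $1/4,1/2,1/4$. It is at its starting point after $s\ge 1$ steps with probability $\binom{2s}{s}4^{-s}\le s^{-1/2}$. The expected number of such returns within $K$ steps is therefore at most $2\sqrt{K}$.

Let $q=\lceil4\sqrt{K}\rceil$. By Markov's inequality, $q$ or more returns occur within $K$ steps with probability at most $1/2$. Restarting the walk at every $q$-th return shows that $lq$ or more occur with probability at most $2^{-l}$. A value taken more than $K^{2/3}$ times requires at least $K^{2/3}-1$ returns after its first occurrence. Summing over $i$, $j$ and the time of that occurrence, the probability of failure is at most
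\[
n^{2}K\,2^{-\lfloor(K^{2/3}-1)/q\rfloor}.
\]
This tends to zero, because $K=\Theta(\sqrt{n})$.
\end{proof}

We can now define the game. Fix the families $F_{z}$, the functions $g_{i}$, and a set $R\subseteq N$ of $r\ge1$ players. A coalition is \emph{marked} if it belongs to $F_{z}$ for some $z\in G$. Let $\hat z(S)=z(S)-(1,0)$ if $S$ is marked, and $\hat z(S)=z(S)$ otherwise. Put
\[
\ell_{i}(u,v)=u+g_{i}(v),\qquad\lambda_{i}(z)=\lfloor\ell_{i}(z)/3\rfloor,
\]
and define
\begin{equation}
x_{i}^{S}=\begin{cases}n^{2}-\lambda_{i}(\hat z(S))&\text{if }i\in S\cap R,\\0&\text{if }i\in S\setminus R,\end{cases}\qquad c^{*}(S)=\sum_{i\in S}x_{i}^{S}.\label{game}
\end{equation}

\begin{proposition}
\label{rigid}
The game $(N,c^{*})$ is an integer-valued PI-game with $r$ active players, and it is monotone if $r=n$. Every PMAS $\xi$ of $c^{*}$ satisfies $\xi^{S}=x^{S}$ whenever $z(S)\in G$.
\end{proposition}

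\begin{proof}
Let $S'=S\cup\{j\}$ with $j\notin S$. If $S'$ is unmarked, then $\hat z(S)\le z(S)\le z(S')=\hat z(S')$ coordinatewise. If $S'$ is marked, then $z(S)$ is $z(S')-(1,0)$ or $z(S')-(0,1)$, and so
\[
\ell_{i}(\hat z(S))\le\ell_{i}(z(S))\le\ell_{i}(z(S'))-1=\ell_{i}(\hat z(S')).
\]
In both cases $x_{i}^{S}\ge x_{i}^{S'}$ for $i\in S$, so $x$ is a PMAS. Also $|\lambda_{i}(\hat z(S))|\le\nu/w+3\le\nu$. Hence $x$ is non-negative, the active players are those in $R$, and $c^{*}$ is a PI-game by Theorem \ref{upper}. If $R=N$, then $c^{*}(S')-c^{*}(S)\ge n^{2}-\nu-2\nu(n-1)>0$.

Let $\xi$ be any PMAS of $c^{*}$, and let $z$ or $z+(1,0)$ belong to $G$. Take $U\in C_{z}$ whose offset has both coordinates positive. Then $U$ and all $U\setminus\{j\}$, $j\in U$, lie in $C_{z}\setminus Q_{z}$, so they are unmarked and $x_{i}^{U\setminus\{j\}}=x_{i}^{U}$. Consequently
\[
\sum_{j\in U}\ \sum_{i\in U\setminus\{j\}}\big(\xi_{i}^{U\setminus\{j\}}-\xi_{i}^{U}\big)=\sum_{j\in U}c^{*}(U\setminus\{j\})-(|U|-1)c^{*}(U)=0.
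\]
The terms on the left are non-negative, so they all vanish. It follows that $\xi_{j}^{U}=c^{*}(U)-c^{*}(U\setminus\{j\})=x_{j}^{U}$ for all $j\in U$, and that $\xi$ and $x$ also agree on each $U\setminus\{j\}$. Every member of $C_{z}\setminus Q_{z}$ has the form $U$ or $U\setminus\{j\}$. Hence $\xi$ and $x$ agree on $C_{z}\setminus Q_{z}$.

It remains to consider $S\in Q_{z}$ with $z\in G$. If $S$ is unmarked, take $j\notin S$. Then
\[
\xi_{i}^{S}\ge\xi_{i}^{S\cup\{j\}}=x_{i}^{S\cup\{j\}}=x_{i}^{S}\qquad\text{for all }i\in S.
\]
If $S$ is marked, take for each $i\in S$ a player $j\in S\cap X$ other than $i$. The coalition $S\setminus\{j\}$ has position $\hat z(S)$ and offset $(w-1,0)$, so
\[
\xi_{i}^{S}\le\xi_{i}^{S\setminus\{j\}}=x_{i}^{S\setminus\{j\}}=x_{i}^{S}.
\]
In either case $\xi^{S}$ and $x^{S}$ have the same sum, and therefore they coincide.
\end{proof}

For $i\in R$ and $1\le k\le K$, define the \emph{curve}
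\[
\gamma_{i,k}=\{(3k-g_{i}(v),v):1\le v\le K\}\subseteq G.
\]
There are $rK$ curves, each with $K$ points. Curves of the same player are disjoint. By Proposition \ref{walks}, curves of different players share at most $K^{2/3}$ points. Writing $C_{\gamma}=\bigcup_{z\in\gamma}C_{z}$, we obtain
\begin{equation}
|C_{\gamma}\cap C_{\gamma'}|\le K^{2/3}w^{2}m\qquad\text{for }\gamma\ne\gamma'.\label{overlap}
\end{equation}

\begin{proposition}
\label{curve}
In any PI-situation that generates $c^{*}$, each curve $\gamma$ has an interval $I_{\gamma}$ with $|\mathcal{M}(I_{\gamma})\cap C_{\gamma}|\ge\delta Km/2$.
\end{proposition}

\begin{proof}
Fix $i\in R$. For $0\le k\le K$, let
\[
\mathcal{B}_{k}=\{S\ni i:z(S)\in G,\ \lambda_{i}(\hat z(S))=k\}.
\]
Join two members of $\mathcal{B}_{k}$ when one contains the other. We claim that this graph is connected.

For each $v\in\{1,\ldots,K\}$, the points $(u,v)$ with $\lambda_{i}(u,v)=k$ have three consecutive values of $u$, all in $[-2K,3K+1]$, so they lie in $G$. The triples for $v$ and $v+1$ share a value of $u$, because the increments of $g_{i}$ are at most $2$. These points thus form a set $Z_{k}\subseteq G$ that is connected by unit horizontal and vertical steps.

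Call a coalition \emph{full} if it contains $i$ and has offset $(w-1,w-1)$. Take $z\in Z_{k}$. Any two full coalitions in $C_{z}$ are linked by a sequence of exchanges of one player other than $i$, each within $X$ or within $Y$. The intersection of two consecutive coalitions in the sequence lies in $C_{z}\setminus Q_{z}$, hence in $\mathcal{B}_{k}$. If $z\le z'$ are adjacent points of $Z_{k}$, a full coalition in $C_{z}$ is contained in a full coalition in $C_{z'}$. So all full members of $\mathcal{B}_{k}$ lie in one component. Every unmarked member is contained in a full one of the same cell. Every marked member $S$ contains the unmarked member $S\setminus\{j\}$, where $j\in S\cap X$ and $j\neq i$. This proves the claim.

By Proposition \ref{rigid}, applied to the Owen scheme,
\begin{equation}
\sum_{t=1}^{T}d_{t}^{i}y_{t}(S)=n^{2}-k\qquad\text{for all }S\in\mathcal{B}_{k}.\label{level}
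\end{equation}
The functions $y_{t}$ are non-increasing under inclusion. Hence each $y_{t}$ with $d_{t}^{i}>0$ takes equal values on comparable members of $\mathcal{B}_{k}$, and by the claim it is constant on $\mathcal{B}_{k}$.

Now let $\gamma=\gamma_{i,k}$. Comparing (\ref{level}) for $k-1$ and $k$, we find a period $t$ and a number $\theta$ such that $y_{t}=\theta$ on $\mathcal{B}_{k}$ and $y_{t}>\theta$ on $\mathcal{B}_{k-1}$. Let $I^{-},I^{+},J$ be given by Proposition \ref{intervals}. Take $z\in\gamma$, so that $\ell_{i}(z)=3k$, and take $S\in Q_{z}$ containing $J\cup\{i\}$. If $S$ is marked, then $S\in\mathcal{B}_{k-1}$ and part (a) applies. If $S$ is unmarked, then $S$ and all $S\cup\{j\}$ belong to $\mathcal{B}_{k}$ and part (b) applies. Thus (\ref{describe}) holds for the families $\mathcal{M}(I^{-}),\mathcal{M}(I^{+})$ and the set $J\cup\{i\}$. Proposition \ref{marking}, summed over $z\in\gamma$, gives
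\[
|\mathcal{M}(I^{-})\cap C_{\gamma}|+|\mathcal{M}(I^{+})\cap C_{\gamma}|>\delta Km.
\]
One of the two intervals is as required.
\end{proof}

The intervals $I_{\gamma}$ may overlap, so their lengths cannot simply be added. The proof of our main result shows that overlaps save only a constant factor.

\begin{theorem}
\label{main}
For $1\le r\le n$, let $\tau(n,r)$ be the largest horizon of an $n$-player PI-game with at most $r$ active players. There is an absolute constant $\kappa>0$ such that
\[
\kappa\,r\,2^{n}\le\tau(n,r)\le r\,2^{n-1}.
\]
The lower bound holds already for integer-valued games, which may be taken monotone when $r=n$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{upper}. For the lower bound, let $n=4\nu$ be large and consider a PI-situation with $T$ periods that generates $c^{*}$. We may assume $T\le n2^{n}$. Put $L=\lfloor\delta Km/8\rfloor$, which is $\Theta(2^{n}/\sqrt{n})$ by (\ref{sizes}).

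A \emph{window} is an interval of the form $\{a2^{s}L,\ldots,(a+1)2^{s}L-1\}$ with integers $a,s\ge0$. There are at most $\sum_{s\ge0}2T/(2^{s}L)=4T/L$ windows. Since $T/L=O(n^{3/2})$, they have $O(\log n)$ different lengths. We say that a curve $\gamma$ \emph{uses} the inclusion-maximal windows contained in $I_{\gamma}$. These windows are disjoint, at most two of them have any given length, and they cover all but at most $2L$ indices of $I_{\gamma}$. A member of $\mathcal{M}(I_{\gamma})$ either occurs at an uncovered index or belongs to $\mathcal{M}(V)$ for a window $V$ used by $\gamma$. By Proposition \ref{curve},
\begin{equation}
\sum_{V\text{ used by }\gamma}|\mathcal{M}(V)\cap C_{\gamma}|\ge\frac{\delta Km}{2}-2L\ge\frac{\delta Km}{4}.\label{need}
\end{equation}

Next we bound the contribution of a single window $V$. Let $\rho=\lfloor K^{1/6}\rfloor$, and let $\Gamma$ be a set of at most $\rho$ curves. A coalition that lies in exactly $l$ of the families $C_{\gamma}$, $\gamma\in\Gamma$, lies in $\binom{l}{2}$ of their pairwise intersections, and $l\le1+\binom{l}{2}$. By Sperner's theorem, (\ref{overlap}) and (\ref{sizes}),
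\begin{align}
\sum_{\gamma\in\Gamma}|\mathcal{M}(V)\cap C_{\gamma}|&\le|\mathcal{M}(V)|+\sum_{\{\gamma,\gamma'\}\subseteq\Gamma,\ \gamma\neq\gamma'}|C_{\gamma}\cap C_{\gamma'}|\nonumber\\
&\le\binom{n}{n/2}+\rho^{2}K^{2/3}w^{2}m\ \le\ \Lambda Km\label{offer}
\end{align}
for an absolute constant $\Lambda$.

Let $n_{V}$ be the number of curves that use $V$. Each curve uses $O(\log n)$ windows, so $\sum_{V}n_{V}=O(rK\log n)$. Split the curves that use $V$ into at most $n_{V}/\rho+1$ groups of size at most $\rho$, and apply (\ref{offer}) to each group. Summing (\ref{need}) over the $rK$ curves gives
\[
rK\,\frac{\delta Km}{4}\le\Lambda Km\sum_{V}\Big(\frac{n_{V}}{\rho}+1\Big)\le\Lambda Km\Big(rK\,\frac{O(\log n)}{\rho}+\frac{4T}{L}\Big).
\]
We have $\rho=\Theta(n^{1/12})$. So for all large $n$, independently of $r$, the first term on the right contributes at most half of the left-hand side. Therefore
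\[
T\ge\frac{\delta\,rKL}{32\Lambda}=\Omega(rK^{2}m)=\Omega(r2^{n}).
\]

Finally, let $n$ be any large integer. Put $n'=4\lfloor n/4\rfloor$ and $r'=\min\{r,n'\}\ge r/2$. Build $c^{*}$ with $r'$ active players on a set $N'\subseteq N$ of size $n'$, and let $c(S)=c^{*}(S\cap N')$. Charging nothing to the other players extends the scheme (\ref{game}) to a non-negative PMAS of $c$. Hence $c$ is an integer-valued PI-game, and it is monotone if $r=n$. Deleting those players from a situation that generates $c$ leaves one that generates $c^{*}$. Thus $\tau(c)\ge\tau(c^{*})=\Omega(r2^{n})$. Every horizon is at least $1$, so the finitely many remaining pairs $(n,r)$ are covered by decreasing $\kappa$.
\end{proof}

\section{\label{axiom}A characterization of the Owen point}

By Theorem \ref{upper}, the Owen point can induce any non-negative PMAS of a given game. This freedom disappears if population monotonicity is required on all situations at once.

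Let $\Upsilon$ be the set of PI-situations whose players come from an infinite universe. A solution rule $\varphi$ assigns a subset of $\mathbb{R}^{N}$ to each $(N,D,\Re)\in\Upsilon$. We consider three properties from Guardiola et al. (2008), each required for all situations in $\Upsilon$.

\begin{itemize}
\item[(EF)] \textit{Efficiency.} The coordinates of every $x\in\varphi(N,D,\Re)$ add up to the cost of $N$.
\item[(NE)] \textit{Nonemptiness.} The set $\varphi(N,D,\Re)$ is nonempty.
\item[(PM)] \textit{Population monotonicity.} If $x\in\varphi(N,D,\Re)$, and $\varphi$ selects $x'$ in the restriction of the situation to a nonempty $S\subseteq N$, then $x_{i}\le x'_{i}$ for all $i\in S$.
\end{itemize}

Guardiola et al. (2008) characterize the Owen point by these properties and anonymity, adding to the situation a copy of one player. We also add a player, but one who has the best technology and no demand. Anonymity is then unnecessary.

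\begin{theorem}
The Owen point is the only solution rule on $\Upsilon$ that satisfies EF, NE and PM.
\end{theorem}

\begin{proof}
The Owen point has the three properties because the Owen scheme is a PMAS.

Conversely, let $\varphi$ have them. Applying NE and EF to each restriction, and then PM, shows that $\varphi$ selects only core-allocations. Take $x\in\varphi(N,D,\Re)$, and let $c$ be the corresponding game. Add a player $k\notin N$ with zero demands and unit costs $p_{t}^{N},h_{t}^{N},b_{t}^{N}$. The new game $\tilde c$ satisfies
\[
\tilde c(\{k\})=0,\qquad\tilde c(N\cup\{k\})=c(N),\qquad\tilde c(\{i,k\})=o_{i}^{N}\quad\text{for }i\in N.
\]
By NE, the rule selects some $\tilde x$ in the new situation. Then $\tilde x_{k}\le0$, and $\tilde x_{i}\le x_{i}$ for $i\in N$ by PM. Both vectors add up to $c(N)$, so all these inequalities are equalities. Hence $x_{i}=\tilde x_{i}+\tilde x_{k}\le o_{i}^{N}$ for all $i\in N$, and EF gives $x=o^{N}$.
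\end{proof}

\begin{remark}
\rm The three properties are logically independent. The zero vector fails only EF, the empty rule fails only NE, and the equal division of $c(N)$ fails only PM.
\end{remark}

\section{\label{final}Concluding Remarks}

PI-games are the cost games with a non-negative PMAS, and generating all of them on $n$ players takes $\Theta(n2^{n})$ periods. The situations in Theorem \ref{upper} have common production costs, two values of the holding cost, at most one unit of demand per player, and no need for backlogging. By Theorem \ref{main}, the remaining features of the model shorten the worst-case horizon by a constant factor at most. Monotone games already attain the worst-case order, whereas monotone concave games need fewer than $2^{n}$ periods.

We have made no attempt to optimize $\kappa$, and the asymptotic behavior of $\tau(n,n)/(n2^{n})$ remains open. The lower bound relies on exact equalities between coalitional costs, so it would also be interesting to know how many periods are needed to generate a game approximately.

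\section*{References}
\begin{list}{}{\setlength{\leftmargin}{0.75cm}\setlength{\itemindent}{-0.75cm}}

\item Bollob\'{a}s B (1965) On generalized graphs. Acta Math Acad Sci Hungar 16:447-452

\item Duffus D, Frankl P, R\"{o}dl V (2011) Maximal independent sets in bipartite graphs obtained from Boolean lattices. European J Combin 32:1-9

\item Guardiola LA, Meca A, Puerto J (2008) Production-inventory games and PMAS-games: characterizations of the Owen point. Math Social Sci 56:96-108. Statement numbers refer to the arXiv version of February 2024

\item Guardiola LA, Meca A, Puerto J (2009) Production-inventory games: a new class of totally balanced combinatorial optimization games. Games Econ Behav 65:205-219

\item Guardiola LA, Meca A, Puerto J (2020) Quid Pro Quo allocations in Production-Inventory games. arXiv:2002.00953

\item Guardiola LA, Meca A, Puerto J (2021) Cooperation in lot-sizing problems with heterogeneous costs: the effect of consolidated periods. arXiv:2103.09086

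\item Ilinca L, Kahn J (2013) Counting maximal antichains and independent sets. Order 30:427-435

\item Kalai E, Zemel E (1982) Totally balanced games and games of flow. Math Oper Res 7:476-478

\item Moulin H (1990) Cores and large cores when population varies. Int J Game Theory 19:219-232

\item Owen G (1975) On the core of linear production games. Math Programming 9:358-370

\item Shapley LS (1971) Cores of convex games. Int J Game Theory 1:11-26

\item Shapley LS, Shubik M (1969) On market games. J Econ Theory 1:9-25

\item Sharkey WW (1982) Cooperative games with large cores. Int J Game Theory 11:175-182

\item Sperner E (1928) Ein Satz \"{u}ber Untermengen einer endlichen Menge. Math Z 27:544-548

\item Sprumont Y (1990) Population monotonic allocation schemes for cooperative games with transferable utility. Games Econ Behav 2:378-394

\item Van den Heuvel W, Borm P, Hamers H (2007) Economic lot-sizing games. European J Oper Res 176:1117-1130

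\end{list}

\end{document}
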